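\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage{amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill $\Box$\medskip}

\numberwithin{equation}{section}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Regularity and $L^1$ finite element error estimates for the control
  in elliptic optimal control problems with energy regularization and
  control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  We study tracking problems for the Poisson equation in which the control
  obeys pointwise bounds and is penalized in $H^{-1}$ with a weight
  $\varrho \in (0,1]$. The optimal control is in general discontinuous,
  with both bang-bang and singular parts. Let the domain be a convex
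  polygon or polyhedron, and let the target and the bounds be bounded
  functions of bounded variation. We show that the optimal control has
  bounded variation. On every quasi-uniform mesh, the control which is
  read off from the piecewise linear finite element state has an $L^1$
  error of order $\varrho^{-1} h \, |\ln h|^{5/2}$. For this class of data
  the estimate is sharp in $h$ and $\varrho$, up to the logarithm, when
  $h \leq \varrho$. The target need not be reachable, and we assume neither
  strict complementarity, nor a condition on the switching set, nor an
  angle condition. The main tool is a discrete Kato inequality which does
  not require a discrete maximum principle.
\end{abstract}

\section{Introduction}
The result of an optimal control problem which is finally put to use is
the control. When it is subject to pointwise bounds, one wants to know
where each bound is attained, and which values are taken elsewhere. Error
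estimates in negative norms do not answer this question, since they do not
see oscillations on the scale of the mesh. For the usual $L^2$
regularization the control is a Lipschitz function of the adjoint state,
and estimates in Lebesgue norms follow from this. Without regularization,
$L^1$ estimates are derived from additional hypotheses on the unknown
solution. Typical ones are a bound for the measure of the set where the
adjoint state is small \cite{DH}, which excludes singular parts of the
control, and growth conditions for the cost \cite{Jork}.

Measuring the control in the energy space $H^{-1}$ leads to a second order
problem for the state alone, see \cite{LSY,NS}. State constraints were
added in \cite{GT}. Gangl, L\"oscher and Steinbach \cite{GLS} treat state
or control constraints by variational inequalities for the state, and they
recover the control afterwards; see \cite{LLSY} for an abstract version.
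The rates in \cite{GLS} concern targets which satisfy the constraints, and
the error of the control is measured in $H^{-1}$ or $H^{-2}$. The
situation is similar for the closely related obstacle problem. There the
multiplier is usually estimated in $H^{-1}$, e.g., \cite{GSV}, while the
classical estimates for the discrete contact set rest on nondegenerate
data, and on either a discrete maximum principle or a thresholding of the
discrete solution \cite{BC,Nochetto}.

We work in the setting of \cite{GLS}. Let $\Omega \subset \mathbb{R}^n$,
$n=2,3$, be a bounded convex polygon or polyhedron, and let
$0 < \varrho \leq 1$. Given a target $\overline{u} \in L^2(\Omega)$ and
bounds $f_- \leq f_+$ in $L^\infty(\Omega)$, the pair
$(u_\varrho,z_\varrho)$ minimizes
\begin{equation}\label{cost}
  \mathcal{J}(u,z) = \frac{1}{2} \, \| u - \overline{u} \|^2_{L^2(\Omega)}
  + \frac{1}{2} \, \varrho \, \| z \|^2_{H^{-1}(\Omega)}
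\end{equation}
subject to
\begin{equation}\label{constraints}
  - \Delta u = z \;\; \mbox{in} \; \Omega, \qquad
  u = 0 \;\; \mbox{on} \; \partial\Omega, \qquad
  f_- \leq z \leq f_+ \;\; \mbox{in} \; \Omega .
\end{equation}
We write $\langle \cdot , \cdot \rangle$ for the inner product in
$L^2(\Omega)$, and $a(u,v) := \langle \nabla u , \nabla v \rangle$. Since
$\| z \|^2_{H^{-1}(\Omega)} = a(u,u)$, the optimal state is the unique
element of $K_c := \{ v \in H^1_0(\Omega) : f_- \leq - \Delta v \leq f_+ \}$
with
\begin{equation}\label{VI}
  \varrho \, a(u_\varrho , v - u_\varrho) +
  \langle u_\varrho - \overline{u} , v - u_\varrho \rangle \geq 0
  \quad \mbox{for all} \; v \in K_c .
\end{equation}

Consider a conforming decomposition of $\Omega$ into simplices $T$. It is
assumed to be quasi-uniform, i.e., every $T$ has diameter at most
$h \leq 1$ and contains a ball of radius $c_0 h$. The nodes are denoted by
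$x_k$, the interior ones being $x_1,\ldots,x_M$, and $\varphi_k$ are the
piecewise linear nodal basis functions. We set
$V_h := \mbox{span} \{ \varphi_k \}_{k=1}^M$,
$m_k := \langle 1 , \varphi_k \rangle$,
$f_{\pm,k} := \langle f_\pm , \varphi_k \rangle$, and
\[
  K_{ch} := \Big\{ v_h \in V_h : f_{-,k} \leq a(v_h,\varphi_k) \leq f_{+,k}
  \;\; \mbox{for} \; k=1,\ldots,M \Big\} .
\]
The scheme of \cite{GLS} determines $u_{\varrho h} \in K_{ch}$ from
\begin{equation}\label{VI FEM}
  \varrho \, a(u_{\varrho h} , v_h - u_{\varrho h}) +
  \langle u_{\varrho h} - \overline{u} , v_h - u_{\varrho h} \rangle \geq 0
  \quad \mbox{for all} \; v_h \in K_{ch} .
\end{equation}
There, the control is then computed from a Schur complement system on a
coarser mesh. We use the explicit formula
\begin{equation}\label{discrete control}
  z_{\varrho h} := \sum_{k=1}^M \frac{y_k}{m_k} \, \varphi_k, \qquad
  y_k := a(u_{\varrho h},\varphi_k) .
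\end{equation}
If desired, $z_{\varrho h}$ can be truncated to $[f_-,f_+]$, which does
not increase its error at any point.

Throughout, $L := 1 + |\ln h|$, and $c$ denotes positive constants which
depend only on $\Omega$ and $c_0$. Apart from textbook estimates we need
one result from finite element theory. It concerns the Ritz projection
$R_h : H^1_0(\Omega) \to V_h$, defined by $a(R_h v - v , v_h) = 0$ for all
$v_h \in V_h$.

\begin{lemma}[{\cite{Schatz} for $n=2$, \cite{LV} for $n=3$}]
  \label{Lemma Ritz}
  For all $v \in H^1_0(\Omega) \cap C(\overline{\Omega})$ there holds
  $\| R_h v \|_{L^\infty(\Omega)} \leq c \, L \, \| v \|_{L^\infty(\Omega)}$.
\end{lemma}

Let $\TV(v)$ be the total variation over $\mathbb{R}^n$, where functions on
$\Omega$ are extended by zero. Our data space is
\[
  X := BV(\Omega) \cap L^\infty(\Omega), \qquad
  \| v \|_X := \TV(v) + \| v \|_{L^\infty(\Omega)} .
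\]
It contains the targets and control bounds of all examples in \cite{GLS},
including the discontinuous target. Our goal is the estimate
\begin{equation}\label{main}
  \| z_\varrho - z_{\varrho h} \|_{L^1(\Omega)} \leq
  c \, \frac{h}{\varrho} \, L^{5/2} \,
  \Big( \| \overline{u} \|_X + \| f_- \|_X + \| f_+ \|_X \Big) ,
\end{equation}
see Theorem \ref{Theorem main}. It involves no hypothesis on the solution.
For fixed $\varrho$ it gives first order up to a logarithm, which is the
order of the best approximation of a jump that the mesh does not resolve.
The factor $h/\varrho$ cannot be improved for data in $X$. In particular,
\eqref{main} gives no convergence for the choice $\varrho = h^2$ of
\cite{GLS}, and for this choice the $L^1$ error does not tend to zero
uniformly on bounded subsets of $X$.

In Section \ref{Section regularity} we write the optimality system as a
two-phase obstacle problem in the sense of \cite{Weiss}, and we deduce that
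$z_\varrho$ has bounded variation. This step adapts a classical argument
for obstacle problems \cite{BK}; related arguments give the $BV$ regularity
of optimal potentials, see \cite{BCM}. The next two sections contain the
new ingredients. In Section \ref{Section Kato} we prove that the $L^1$
contraction principle of Brezis and Strauss \cite{BS} remains true, up to a
constant, on all quasi-uniform meshes. In Section \ref{Section FEM} we
construct, by duality, an approximation of the switching function which has
the right signs and whose discrete Laplacian is accurate in $L^1$. Together
these results yield \eqref{main}. Lower bounds are given in Section
\ref{Section lower}.

\section{Regularity estimates}\label{Section regularity}

\subsection{Bounded variation of the control}
For $g \in L^2(\Omega)$ we consider the two-phase obstacle problem to find
$p \in H^1_0(\Omega)$ and $z \in L^\infty(\Omega)$ such that, almost
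everywhere in $\Omega$,
\begin{equation}\label{two phase}
  - \Delta p + \varrho \, z = g, \qquad f_- \leq z \leq f_+, \qquad
  z = f_\pm \;\; \mbox{where} \; \pm p > 0 .
\end{equation}
Since $\Omega$ is convex, $p \in H^2(\Omega)$. Any two pairs which satisfy
the last two conditions fulfill $(p_1-p_2)(z_1-z_2) \geq 0$. Hence
\eqref{two phase} has at most one solution.

We define the switching function $p_\varrho \in H^1_0(\Omega)$ by
$-\Delta p_\varrho = \overline{u} - u_\varrho - \varrho z_\varrho$. Then
\eqref{VI} states that $\langle p_\varrho , \zeta - z_\varrho \rangle \leq 0$
whenever $f_- \leq \zeta \leq f_+$. Thus $(p_\varrho,z_\varrho)$ solves
\eqref{two phase} with $g = \overline{u} - u_\varrho$. On the set
$\{ p_\varrho = 0 \}$, which may have positive measure, the control is
singular, and it equals $(\overline{u} - u_\varrho)/\varrho$.

\begin{lemma}\label{Lemma BV}
  For $g, f_\pm \in X$, problem \eqref{two phase} has a solution, and
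  \begin{equation}\label{TV}
    \TV(z) \leq \varrho^{-1} \TV(g) + 2 \TV(f_-) + 2 \TV(f_+) .
  \end{equation}
\end{lemma}

\begin{proof}
  Let $\Omega_m \supset \overline{\Omega}$ be smooth convex domains within
  distance $1/m$ of $\Omega$. Let $g_m$ and $f_{\pm,m}$ be mollifications
  of the data with compact support in $\Omega_m$. Choose smooth
  nondecreasing functions $H_m$ with $H_m(s)=0$ for $s \leq -1/m$ and
  $H_m(s)=1$ for $s \geq 1/m$. The monotone semilinear problem
  \[
    - \Delta p_m + \varrho z_m = g_m, \qquad
    z_m := (1 - H_m(p_m)) \, f_{-,m} + H_m(p_m) \, f_{+,m},
  \]
  has a solution $p_m \in C^\infty(\overline{\Omega}_m)$ which vanishes on
  $\partial\Omega_m$. The function
  $W := (|\nabla p_m|^2 + \varepsilon^2)^{1/2}$ satisfies
  $W \Delta W \geq \nabla p_m \cdot \nabla \Delta p_m$. On
  $\partial\Omega_m$ we have $\Delta p_m = 0$, and hence
  $W \partial_\nu W = - \mathcal{H} \, (\partial_\nu p_m)^2 \leq 0$, where
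  $\mathcal{H} \geq 0$ is the sum of the principal curvatures. Therefore,
  \[
    \int_{\Omega_m} \frac{\nabla p_m}{W} \cdot
    (\varrho \nabla z_m - \nabla g_m) \, dx \leq
    \int_{\Omega_m} \Delta W \, dx \leq 0 .
  \]
  Now $\nabla z_m = d_m \nabla p_m + r_m$, where
  $d_m := (f_{+,m} - f_{-,m}) H_m'(p_m) \geq 0$ and
  $|r_m| \leq |\nabla f_{-,m}| + |\nabla f_{+,m}|$. For $\varepsilon \to 0$
  we obtain
  $\| d_m \nabla p_m \|_{L^1} \leq \varrho^{-1} \| \nabla g_m \|_{L^1} +
  \| r_m \|_{L^1}$. So $\TV(z_m)$ is bounded by the right-hand side of
  \eqref{TV}.

  The zero extensions of $p_m$ are bounded in $H^1(\mathbb{R}^n)$. Along a
  subsequence, $p_m$ converges weakly in $H^1$, $z_m$ converges in $L^1$,
  and both converge almost everywhere. The limit $(p,z)$ vanishes outside
  of $\Omega$ and solves \eqref{two phase}. The estimate follows by lower
  semicontinuity.
\end{proof}

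\begin{theorem}\label{Theorem BV}
  For $\overline{u}, f_\pm \in X$ the optimal control satisfies
  \[
    \TV(z_\varrho) \leq \frac{c}{\varrho} \,
    \Big( \| \overline{u} \|_X + \| f_- \|_X + \| f_+ \|_X \Big) .
  \]
\end{theorem}

\begin{proof}
  We apply Lemma \ref{Lemma BV} with $g = \overline{u} - u_\varrho$, and
  we use
  \begin{equation}\label{u in X}
    \| u_\varrho \|_X \leq c \, \| u_\varrho \|_{H^2(\Omega)} \leq
    c \, \Big( \| f_- \|_{L^\infty(\Omega)} +
    \| f_+ \|_{L^\infty(\Omega)} \Big) .
  \end{equation}
\end{proof}

\begin{remark}
  Let $f_- < f_+$ be constants, and let the singular part of the control,
  if present, stay away from both bounds. Then the coarea formula shows
  that $\{ p_\varrho > 0 \}$ and $\{ p_\varrho < 0 \}$ have finite
  perimeter. In this sense the energy regularization prevents chattering.
  For comparison, the one-dimensional model with $\varrho = 0$, i.e., to
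  minimize $\int u^2$ subject to $|u''| \leq 1$, is Fuller's problem, whose
  optimal controls switch infinitely often {\rm \cite{ZB}}.
\end{remark}

\subsection{The switching function near its zeros}
By Lemma \ref{Lemma BV} we have $\Delta p \in X$. The next lemma shows that
such a function has three derivatives in $L^1$, up to a logarithm.

\begin{lemma}\label{Lemma smooth}
  Let $p \in H^1_0(\Omega)$ satisfy $\| \Delta p \|_X \leq 1$. Then there
  is a Schwartz function $P$ on $\mathbb{R}^n$ such that
  \[
    \| D^3 P \|_{L^1(\mathbb{R}^n)} \leq c \, L, \qquad
    \| D^r (p - P) \|_{L^1(\Omega)} \leq c \, h^{3-r}
    \quad \mbox{for} \; r = 0,1,2 .
  \]
\end{lemma}

\begin{proof}
  We first construct a compactly supported extension $q$ of $p$ with
  \begin{equation}\label{extension}
    \| q \|_{L^1(\mathbb{R}^n)} + \TV(\Delta q) \leq c .
  \end{equation}
  Let $\Sigma$ be the union of the corners ($n=2$) or closed edges ($n=3$)
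  of $\Omega$, and $\sigma := \mbox{dist}(\cdot,\Sigma)$. Each corner or
  edge defines a wedge which contains $\Omega$. In polar coordinates
  $(r,\theta)$ it is given by $|\theta| < \theta_0 < \pi/2$. Fix
  $1 < \alpha < \alpha' < 2$ such that $\alpha' \theta_0 < \pi/2$ for all
  wedges. The function $r^\alpha \cos (\alpha'\theta)$ is positive in
  $\Omega$, and its negative Laplacian
  $(\alpha'^2 - \alpha^2) \, r^{\alpha-2} \cos (\alpha'\theta)$ has a
  positive lower bound. The comparison principle gives
  $|p| \leq c \, \sigma^\alpha$.

  We take a Whitney covering of $\overline{\Omega} \setminus \Sigma$ by
  balls $W_j$ of bounded overlap, with centers in
  $\overline{\Omega} \setminus \Sigma$ and radii $r_j$ proportional to the
  value of $\sigma$ at the center. The factor is chosen so small that the
  doubled ball $2W_j$ meets at most one of the hyperplanes which bound
  $\Omega$. Let $\eta_j \in C_0^\infty(W_j)$ satisfy $\sum_j \eta_j = 1$ in
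  $\Omega$ and $|D^r \eta_j| \leq c \, r_j^{-r}$ for $r \leq 3$. On $2W_j$
  we define $p_j := p$, continued by odd reflection if the ball meets a
  hyperplane. Then $\Delta p_j$ is the odd continuation of $\Delta p$. It
  is bounded by one, and its variation on $W_j$ is at most
  $2 \, |D\Delta p|(W_j \cap \Omega) + c \, r_j^{n-1}$. From
  $|p_j| \leq c \, r_j^\alpha$ and the interior $H^2$ estimate we get
  $\| D^r p_j \|_{L^1(W_j)} \leq c \, r_j^{n+\alpha-r}$ for $r \leq 2$.
  The product rule now yields
  \[
    \TV(\Delta (\eta_j p_j)) \leq c \, |D \Delta p|(W_j \cap \Omega) +
    c \, r_j^{n+\alpha-3} .
  \]
  Since $\Sigma$ has codimension two and $\alpha > 1$, the function
  $\sigma^{\alpha-3}$ is locally integrable. Thus
  $\sum_j r_j^{n+\alpha-3} \leq c$, and $q := \sum_j \eta_j p_j$ satisfies
  \eqref{extension}.

  Let $q = \sum_{i \geq 0} q_i$ be a Littlewood--Paley decomposition. For
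  $i \geq 1$, $q_i$ is the convolution of the measure $\nabla \Delta q$
  with a kernel of $L^1$ norm $c \, 2^{-3i}$. With Bernstein's inequality
  this gives $\| D^r q_i \|_{L^1(\mathbb{R}^n)} \leq c \, 2^{(r-3)i}$ for
  $r \leq 3$, which also holds for $i=0$. Hence we can take
  $P := \sum_{2^i \leq 1/h} q_i$.
\end{proof}

The following inequality replaces the usual hypothesis on the measure of
$\{ |p| \leq \varepsilon \}$. It is a weighted sublevel set estimate in the
spirit of van der Corput's lemma.

\begin{lemma}\label{Lemma sublevel}
  For a Schwartz function $P$ and $t>0$ let
  $\mathcal{S}_t := \{ |P| \leq t \, |\nabla P| + t^2 \, |D^2 P| \}$. Then
  \[
    \int_{\mathcal{S}_t} |D^2 P| \, dx \leq
    c \, t \, \| D^3 P \|_{L^1(\mathbb{R}^n)} .
  \]
\end{lemma}

\begin{proof}
  First let $P$ be a function of one variable. With
  $O_\lambda := \{ \lambda < |P''| < 2 \lambda \}$ we have
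  \[
    \int_{\mathcal{S}_t} |P''| \, dx =
    2 \int_0^\infty |\mathcal{S}_t \cap O_\lambda| \, d\lambda .
  \]
  The set $O_\lambda$ has at most $N(\lambda) + N(2\lambda)$ components,
  where $N(\lambda)$ is the number of points with $|P''| = \lambda$, and
  $\int_0^\infty N(\lambda) \, d\lambda = \| P''' \|_{L^1}$. So it suffices
  to show $|\mathcal{S}_t \cap J| \leq 32 \, t$ for each component $J$.

  The part of $J$ where $|P'| \leq 8 t \lambda$ is an interval of length at
  most $16 \, t$. On each of the at most two remaining intervals consider
  $s := P/P'$. The points of $\mathcal{S}_t$ satisfy $|s| \leq 2t$, and
  wherever $|s| \leq 2t$ we have $s' = 1 - s P''/P' \geq 1/2$. Hence $s$
  passes through $[-2t,2t]$ at most once, within an interval of length at
  most $8t$. This proves the one-dimensional case.

  By compactness there are finitely many unit vectors $e \in \mathbb{R}^n$
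  and a number $\vartheta \in (0,1]$ with the following property. For every
  vector $b$ and every symmetric matrix $H$, one of the vectors $e$
  satisfies both $|b \cdot e| \geq \vartheta |b|$ and
  $|e^\top H e| \geq \vartheta |H|$. At a point of $\mathcal{S}_t$ we choose
  $e$ for $b = \nabla P$ and $H = D^2P$. Then
  $|D^2 P| \leq |\partial_e^2 P|/\vartheta$ and
  $|P| \leq (t/\vartheta) |\partial_e P| + (t/\vartheta)^2 |\partial_e^2 P|$.
  It remains to apply the one-dimensional estimate on all lines parallel
  to $e$, and to sum over $e$.
\end{proof}

\section{Discrete stability estimates in $L^1$}\label{Section Kato}
For $v \in H^1_0(\Omega) \cap H^2(\Omega)$, Kato's inequality implies that
at least half of $\| \Delta v \|_{L^1(\Omega)}$ comes from the set where
$- v \Delta v > 0$. The proof uses the test function $v/|v|$. It carries
over to finite elements if the stiffness matrix is an M-matrix, but on
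general meshes the discrete maximum principle fails, see, e.g., \cite{DDS}.
We shall test with the interpolant of $v_h/U$ instead, where $U$ is a
positive function which follows $|v_h|$ but is almost constant on each
element. The interpolation error of $U$ is controlled by the next lemma.
Similar integrations by parts are used in entropy estimates for fourth
order equations, e.g., \cite{JM}.

\begin{lemma}\label{Lemma Hessian}
  Let $\mathbb{T}$ be a flat $n$-dimensional torus, and let
  $U \in C^2(\mathbb{T})$ be positive. Then, with a constant which depends
  only on $n$,
  \[
    \int_{\mathbb{T}} \frac{|D^2 U|^2}{U} \, dx \leq
    c \int_{\mathbb{T}} \frac{(\Delta U)^2}{U} \, dx .
  \]
\end{lemma}

\begin{proof}
  By density we may assume that $U$ is smooth. Denote the integral on the
  left by $A$ and that on the right by $B$, and set
  \[
    I_1 := \int_{\mathbb{T}} \frac{|\nabla U|^2 \Delta U}{U^2} \, dx, \quad
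    I_2 := \int_{\mathbb{T}} \frac{\nabla U^\top D^2U \, \nabla U}{U^2}
    \, dx, \quad
    Z := \int_{\mathbb{T}} \frac{|\nabla U|^4}{U^3} \, dx .
  \]
  Integrating the divergences of $U^{-2} |\nabla U|^2 \nabla U$ and of
  $U^{-1} (\Delta U \, \nabla U - D^2U \, \nabla U)$ gives
  \[
    I_2 = Z - \tfrac{1}{2} I_1, \qquad
    A = B - I_1 + I_2 = B - \tfrac{3}{2} I_1 + Z .
  \]
  The trace-free part $G$ of $\nabla U \nabla U^\top / U$ satisfies
  $|G|^2 = \frac{n-1}{n} |\nabla U|^4/U^2$ in the Frobenius norm. Hence
  \[
    I_2 - \frac{1}{n} I_1 = \int_{\mathbb{T}} \frac{D^2U : G}{U} \, dx \leq
    \frac{1}{2} A + \frac{n-1}{2n} Z .
  \]
  Inserting both identities we find
  $\frac{1}{2n} Z \leq \frac{1}{2} B + (\frac{1}{n} - \frac{1}{4}) I_1$.
  Since $I_1^2 \leq BZ$, this implies $Z \leq c B$, and then $A \leq c B$.
\end{proof}

\begin{theorem}\label{Theorem Kato}
  For $v_h \in V_h$ let $v_k := v_h(x_k)$ and $\mu_k := a(v_h,\varphi_k)$,
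  where $k$ runs over all nodes, including those on the boundary. Then,
  with a constant which depends only on $n$ and $c_0$,
  \begin{equation}\label{Kato}
    \sum_k |\mu_k| \leq c \sum_{k \, : \, v_k \mu_k > 0} |\mu_k| .
  \end{equation}
\end{theorem}

\begin{proof}
  Let $b_k := |\mu_k|$ if $v_k \mu_k > 0$, and $b_k := 0$ otherwise. If all
  $b_k$ vanish, then $a(v_h,v_h) \leq 0$ and $v_h = 0$. So let
  $b := \sum_k b_k > 0$. We put $\ell := h/\delta$, where
  $\delta \in (0,1)$ is small. Until $\delta$ is fixed, all constants are
  independent of it.

  \emph{Construction of the weight.} We embed $\overline{\Omega}$ into a
  torus $\mathbb{T} = \mathbb{R}^n / R \mathbb{Z}^n$ with large $R$, and we
  extend all functions of $V_h$ by zero. With $\chi(x) := (1+|x|^2)^{-n}$
  we define
  \[
    \beta(x) := \ell^2 h^{-n} \sum_k b_k \sum_{m \in \mathbb{Z}^n}
    \chi \Big( \frac{x - x_k - Rm}{\ell} \Big), \qquad
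    \mathcal{R} := \ell^{-2} \int_{\mathbb{T}} \beta \, dx =
    c \, \delta^{-n} \, b .
  \]
  The operator $J := (1 - \ell^2 \Delta)^{-1}$ is compact on
  $C(\mathbb{T})$, it preserves order, and $J1=1$. From
  $|\Delta \chi| \leq c \chi$ we get
  $(1 - \ell^2\Delta)\beta \leq c \beta$, and hence $\beta \leq c J \beta$.
  For positive $U \in C(\mathbb{T})$ we set
  \[
    U_k := U(x_k), \qquad t_k := v_k/U_k, \qquad
    t_h := \sum_k t_k \varphi_k, \qquad \tau_h := \sum_k t_k^2 \varphi_k .
  \]
  Let $\overline{v} := \| v_h \|_{L^\infty(\Omega)}$. The map
  \[
    U \mapsto J \Big[ \min \big\{ U \min \{ \tau_h , 2 \} ,
    4 \overline{v} \big\} + \beta \Big]
  \]
  is continuous and compact, and it leaves the set
  $\{ \min \beta \leq U \leq \max \beta + 4 \overline{v} \}$ invariant. By
  Schauder's theorem it has a fixed point $U$. We have $\beta \leq c U$,
  and therefore $|\Delta U| \leq c \, \ell^{-2} U$. We regard $U$ as a
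  periodic function, and we apply Harnack's inequality and the interior
  $C^{1,1/2}$ estimate \cite[Chapter 8]{GilbargTrudinger} on balls of radius
  comparable to $\ell$. This gives $|\nabla U| \leq c \, U/\ell$, and
  $|\nabla U(x) - \nabla U(x')| \leq c \, \ell^{-3/2} |x-x'|^{1/2} U(x)$ for
  $|x-x'| \leq \ell$. With the nodal interpolant $I_hU$ we conclude, for
  $x,x'$ in the same element,
  \begin{equation}\label{slow}
    |U(x) - U(x')| \leq c \, \delta \, U(x), \qquad
    |\nabla (U - I_h U)(x)|^2 \leq c \, \delta \, \ell^{-2} \, U(x)^2 .
  \end{equation}
  For small $\delta$ this implies
  $U \min \{ \tau_h , 2 \} \leq U \sqrt{2\tau_h} \leq 4 \overline{v}$.
  The truncation at $4\overline{v}$ is thus inactive, and
  \begin{equation}\label{PDE U}
    - \ell^2 \Delta U = \Theta \, U + \beta, \qquad
    \Theta := \min \{ \tau_h - 1 , 1 \} .
  \end{equation}
  The right-hand side is Lipschitz continuous, so $U \in C^2(\mathbb{T})$.
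  The function $\Psi := \Theta \, (\tau_h - 1)$ satisfies
  $\Theta^2 \leq \Psi$ and $\tau_h \leq 2 + \Psi$. We introduce
  \[
    \mathcal{D} := \int_\Omega U \, |\nabla t_h|^2 \, dx, \qquad
    \mathcal{P} := \ell^{-2} \int_{\mathbb{T}} U \, \Psi \, dx .
  \]

  \emph{Testing with $t_h$.} For affine functions $v,w$ on an element $T$,
  \[
    \int_T \nabla v \cdot \nabla w \, dx = \sum_{i<j} a_{ij}^T \,
    \big(v(x_i) - v(x_j)\big) \big(w(x_i) - w(x_j)\big) .
  \]
  The sum runs over the edges of $T$, and the weights, which may have
  either sign, satisfy $|a_{ij}^T| \leq c \, h^{n-2}$. We use the Picone
  type identity
  \[
    (v_i - v_j)(t_i - t_j) = \tfrac{1}{2} (U_i + U_j) (t_i - t_j)^2 +
    \tfrac{1}{2} (U_i - U_j)(t_i^2 - t_j^2),
  \]
  and we replace $\frac{1}{2}(U_i+U_j)$ by the mean value of $U$ on $T$.
  By \eqref{slow} this yields
  \begin{equation}\label{Picone}
    a(v_h,t_h) \geq (1 - c \delta) \, \mathcal{D} +
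    \tfrac{1}{2} \, a(U,\tau_h) - \tfrac{1}{2} \, |a(U - I_h U,\tau_h)| .
  \end{equation}
  Since $\Delta U$ has mean value zero, \eqref{PDE U} gives
  \[
    a(U,\tau_h) = \int_{\mathbb{T}} (-\Delta U)(\tau_h - 1) \, dx =
    \mathcal{P} + \ell^{-2} \int_\Omega \beta \, \tau_h \, dx - \mathcal{R}
    \geq \mathcal{P} + c_1 \sum_k b_k t_k^2 - \mathcal{R}
  \]
  with some $c_1>0$, because $\beta \geq 2^{-n} \ell^2 h^{-n} b_k$ on
  $\supp \varphi_k$. Next, let $\Psi_T$ be the mean value of $\Psi$ on $T$.
  The maximum of $t_h^2$ on $T$ is at most $n+1$ times the mean value of
  $\tau_h$. Hence $|\nabla \tau_h|^2 \leq c \, (1 + \Psi_T) |\nabla t_h|^2$
  on $T$, and
  \begin{align*}
    |a(U - I_hU , \tau_h)|
    & \leq \mathcal{D} + c \sum_T (1 + \Psi_T)
      \int_T \frac{|\nabla (U - I_h U)|^2}{U} \, dx \\
    & \leq \mathcal{D} + c \, h^2 \int_{\mathbb{T}} \frac{|D^2U|^2}{U} \, dx
      + c \, \delta \, \mathcal{P} .
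  \end{align*}
  Here we have used the standard interpolation estimate for the summand
  $1$, and \eqref{slow} for the summand $\Psi_T$. By Lemma
  \ref{Lemma Hessian}, \eqref{PDE U}, and $\beta \leq cU$,
  \[
    h^2 \int_{\mathbb{T}} \frac{|D^2U|^2}{U} \, dx \leq
    c \, h^2 \ell^{-4} \int_{\mathbb{T}} \big( \Theta^2 U + \beta \big) dx
    \leq c \, \delta^2 \, (\mathcal{P} + \mathcal{R}) .
  \]
  We now fix $\delta$ so small that \eqref{Picone} becomes
  \[
    a(v_h,t_h) \geq \tfrac{1}{4} (\mathcal{D} + \mathcal{P}) +
    \tfrac{1}{2} \, c_1 \sum_k b_k t_k^2 - \mathcal{R} .
  \]
  On the other hand,
  $a(v_h,t_h) = \sum_k t_k \mu_k = 2 \sum_k b_k |t_k| - \sum_k |t_k \mu_k|$.
  With Young's inequality we arrive at
  \begin{equation}\label{DP}
    \mathcal{D} + \mathcal{P} + \sum_k |t_k \mu_k| \leq c \, b .
  \end{equation}

  \emph{Conclusion.} The nodes with $|t_k| \geq 1/2$ are covered by
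  \eqref{DP}. Let $|t_k| < 1/2$, and let $s_k$ be the maximum of $|t_h|$ on
  $\supp \varphi_k$, so that $|\mu_k| \leq c \, h^{n-2} U_k s_k$. If
  $s_k \leq 3/4$, then $\Psi \geq (7/16)^2$ on $\supp \varphi_k$. If
  $s_k > 3/4$, then
  $s_k \leq 12 \, (s_k - |t_k|)^2 \leq 12 \, h^2 |\nabla t_h|^2$ on some
  element at $x_k$. In both cases,
  \[
    |\mu_k| \leq c \int_{\supp \varphi_k}
    U \, \big( \ell^{-2} \Psi + |\nabla t_h|^2 \big) \, dx .
  \]
  Summation and \eqref{DP} complete the proof.
\end{proof}

\begin{corollary}\label{Corollary stability}
  Let $v_h \in V_h$ and $\underline{\zeta} \in \mathbb{R}^M$ satisfy
  $v_h(x_k) \, \zeta_k \geq 0$ for $k=1,\ldots,M$. Then
  \[
    \sum_{k=1}^M |\zeta_k| \leq
    c \sum_{k=1}^M | a(v_h,\varphi_k) + \zeta_k | .
  \]
\end{corollary}

\begin{proof}
  If $v_k \mu_k > 0$, then $|\mu_k| \leq |\mu_k + \zeta_k|$. Now use
  \eqref{Kato} and $|\zeta_k| \leq |\mu_k + \zeta_k| + |\mu_k|$.
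\end{proof}

\begin{remark}
  Theorem {\rm \ref{Theorem Kato}} does not use the convexity of $\Omega$,
  and its dual form is a weak maximum principle. Let $I$ be an arbitrary set
  of interior nodes, and let $w_h = \sum_k w_k \varphi_k$ satisfy
  $a(w_h,\varphi_k) = 0$ for $k \in I$. For $i \in I$ choose
  $v_h \in \mbox{\rm span} \{ \varphi_k \}_{k \in I}$ with
  $\mu_k = \delta_{ik}$ for $k \in I$. Then
  $0 = a(w_h,v_h) = w_i + \sum_{k \notin I} w_k \mu_k$, and hence
  $\| w_h \|_{L^\infty(\Omega)} \leq c \max_{k \notin I} |w_k|$. When $I$
  consists of all interior nodes, this is due to {\rm \cite{Schatz}} for
  polygons, and to {\rm \cite{LL}} for convex polyhedra. Here we need
  uniformity in $I$, since nothing is known about the discrete active sets.
\end{remark}

\section{Finite element error estimates}\label{Section FEM}
We call a pair $(p_h,\underline{y}) \in V_h \times \mathbb{R}^M$
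complementary if, for $k=1,\ldots,M$,
\[
  f_{-,k} \leq y_k \leq f_{+,k}, \qquad
  y_k = f_{\pm,k} \;\; \mbox{if} \; \pm p_h(x_k) > 0 .
\]
Any two complementary pairs satisfy
\begin{equation}\label{monotone}
  (p_h - \widetilde{p}_h)(x_k) \, (y_k - \widetilde{y}_k) \geq 0
  \quad \mbox{for} \; k = 1,\ldots,M .
\end{equation}
With $y_k$ from \eqref{discrete control} we define $p_{\varrho h} \in V_h$
by
\begin{equation}\label{discrete switching}
  a(p_{\varrho h},\varphi_k) + \varrho \, y_k =
  \langle \overline{u} - u_{\varrho h} , \varphi_k \rangle
  \quad \mbox{for} \; k = 1,\ldots,M .
\end{equation}
As the stiffness matrix is invertible, \eqref{VI FEM} states that
$\sum_k p_{\varrho h}(x_k) (\eta_k - y_k) \leq 0$ whenever
$f_{-,k} \leq \eta_k \leq f_{+,k}$ for all $k$. So
$(p_{\varrho h},\underline{y})$ is complementary, as observed in \cite{GLS}.

For every node let $\omega_k := \{ x \in \Omega : |x - x_k| < 2h \}$. These
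sets are convex, each contains a ball of radius $c_0h$, and they have
bounded overlap. For an interior node let $B_k \subset \supp \varphi_k$ be
the ball of radius $c_0h$ around $x_k$. As in \cite{CN} we define
$\Pi_h v \in V_h$ by taking the mean value of $v$ on $B_k$ as the value at
$x_k$, $k=1,\ldots,M$. If $v \in H^1_0(\Omega)$ and $D^2v$ is a finite
measure, then
\begin{equation}\label{interpolation}
  \| v - \Pi_h v \|_{L^1(T)} + h \, \| v - \Pi_h v \|_{L^1(\partial T)}
  \leq c \, h^2 \, |D^2 v|(\omega_k)
  \quad \mbox{for each vertex $x_k$ of $T$} .
\end{equation}
This follows by comparing $v$ with an affine function on $\omega_k$. The
mean values reproduce affine functions at interior vertices, and at a
boundary vertex one uses the trace inequality on an adjacent boundary
facet.

\subsection{Approximation of the state}
We need a first order estimate which is uniform in $\varrho$. Its proof is
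the usual comparison of the two variational inequalities, cf.\
\cite{DH,Falk}.

\begin{lemma}\label{Lemma state}
  For $\overline{u} \in L^2(\Omega)$ and $f_\pm \in L^\infty(\Omega)$ there
  holds
  \[
    \| u_\varrho - u_{\varrho h} \|_{L^2(\Omega)} \leq c \, h \, \Big(
    \| \overline{u} \|_{L^2(\Omega)} + \| f_- \|_{L^\infty(\Omega)} +
    \| f_+ \|_{L^\infty(\Omega)} \Big) .
  \]
\end{lemma}

\begin{proof}
  By homogeneity we may assume that the sum of the three norms is one. Then
  $u_\varrho$ and $p := p_\varrho$ are bounded in $H^2(\Omega)$. Moreover,
  $p^+ := \max \{ p,0 \}$ satisfies $|D^2 p^+|(\Omega) \leq c$, see
  \cite{Savare}. Indeed, let $q$ be a compactly supported $H^2$ extension
  of $p$. For each direction $e$ the distribution $\partial_e^2 q^+$ is
  bounded below by $-|\partial_e^2 q|$ and has integral zero. So it is a
  measure of total variation at most $2 \, \| \partial_e^2 q \|_{L^1}$.

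  Since $R_h u_\varrho \in K_{ch}$, we obtain from \eqref{VI FEM} and the
  definition of $p$, for $e_h := R_h u_\varrho - u_{\varrho h}$,
  \[
    \varrho \, a(e_h,e_h) + \langle u_\varrho - u_{\varrho h} , e_h \rangle
    \leq - a(p,e_h) = a(\Pi_h p - R_h p , e_h) - a(\Pi_h p , e_h) .
  \]
  Due to $|a(e_h,\varphi_k)| \leq m_k$, the first term on the right is at
  most $c \, \| \Pi_h p - R_h p \|_{L^1(\Omega)} \leq c \, h^2$. For the
  second one we use $y_k s \leq f_{-,k} s + (f_{+,k} - f_{-,k}) s^+$ for
  $s \in \mathbb{R}$, Jensen's inequality, and
  $z_\varrho p = f_- p + (f_+ - f_-) p^+$. With \eqref{interpolation} this
  gives
  \begin{align*}
    - a(\Pi_h p , e_h)
    & = \sum_{k=1}^M y_k \, \Pi_h p(x_k) -
      \langle z_\varrho , \Pi_h p \rangle \\
    & \leq \langle f_- - z_\varrho , \Pi_h p - p \rangle +
      \langle f_+ - f_- , \Pi_h (p^+) - p^+ \rangle \leq c \, h^2 .
  \end{align*}
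  The assertion follows, since
  $\| u_\varrho - R_h u_\varrho \|_{L^2(\Omega)} \leq c \, h^2$.
\end{proof}

\subsection{Sign preserving approximation of the switching function}
To apply Corollary \ref{Corollary stability} we need a complementary pair
with a small residual. The Ritz projection of $p$ has no residual, but in
general it does not vanish where $p$ does. An interpolant has the right
signs, but on unstructured meshes its discrete Laplacian need not converge
in $L^1$. We shall show that both properties can be achieved at once.

In this subsection let $p \in H^1_0(\Omega)$ with
$\| \Delta p \|_X \leq 1$. We write $\overline{p}_k := \Pi_h p(x_k)$, and
$\kappa_k$ for the mean value of $|D^2 p|$ on $\omega_k$. The notation
$j \sim k$ means that $x_j$ and $x_k$ are vertices of a common element.

\begin{lemma}\label{Lemma nodal}
  For $t \geq h$ let
  $\mathcal{N}_t := \{ k \leq M : |\overline{p}_k| < t^2 \kappa_k \}$. Then
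  \[
    h^{n-1} \sum_{j \sim k} |\kappa_j - \kappa_k| \leq c \, L, \qquad
    h^n \sum_{k \in \mathcal{N}_t} \kappa_k \leq c \, t \, L .
  \]
\end{lemma}

\begin{proof}
  Take $P$ from Lemma \ref{Lemma smooth}. By the Bramble--Hilbert lemma
  there are quadratic polynomials $Q_k$ such that the numbers
  \[
    \varepsilon_k := h^{-n} \sum_{r=0}^2 h^{r-2} \Big(
    \| D^r (P - Q_k) \|_{L^1(\omega_k)} +
    \| D^r (p - Q_k) \|_{L^1(\omega_k)} \Big)
  \]
  satisfy $h^n \sum_k \varepsilon_k \leq c \, h L$. We have
  $\big| \kappa_k - |D^2Q_k| \big| \leq c \, \varepsilon_k$. For $j \sim k$
  the set $\omega_j \cap \omega_k$ contains the interior of an element, so
  that $|D^2 Q_j - D^2 Q_k| \leq c \, (\varepsilon_j + \varepsilon_k)$. This
  gives the first estimate.

  Let $C$ be a sufficiently large constant. The nodes with
  $\kappa_k \leq C \varepsilon_k$ contribute at most $c \, hL$ to the second
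  sum. Consider $k \in \mathcal{N}_t$ with $\kappa_k > C \varepsilon_k$. By
  Chebyshev's inequality there is a set $B_k' \subset B_k$ with
  $|B_k'| \geq |B_k|/2$ on which
  \[
    \sum_{r=0}^2 h^{r-2} \, |D^r (P - Q_k)| \leq \frac{\kappa_k}{4},
    \qquad |D^2 P| \geq \frac{\kappa_k}{2} .
  \]
  The mean value of $Q_k$ on $B_k$ is bounded in modulus by
  $|\overline{p}_k| + c \, h^2 \varepsilon_k \leq 2 t^2 \kappa_k$. A Taylor
  expansion at $x \in B_k$ therefore gives
  $|Q_k(x)| \leq h \, |\nabla Q_k(x)| + c \, t^2 \kappa_k$. On $B_k'$ this
  implies $|P| \leq h \, |\nabla P| + c \, t^2 |D^2P|$. Hence
  $B_k' \subset \mathcal{S}_{ct}$ and
  $h^n \kappa_k \leq c \int_{B_k'} |D^2P| \, dx$. We sum over $k$ and apply
  Lemma \ref{Lemma sublevel}.
\end{proof}

\begin{lemma}\label{Lemma sign}
  Let $I_\pm$ be the set of all $k \leq M$ for which $\pm p > 0$ on at
  least a quarter of $B_k$. Then there is $\widetilde{p}_h \in V_h$ such
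  that $\pm \widetilde{p}_h(x_k) > 0$ only for $k \in I_\pm$, and
  \[
    \sum_{k=1}^M | a(p - \widetilde{p}_h , \varphi_k) | \leq
    c \, h \, L^{5/2} .
  \]
\end{lemma}

\begin{proof}
  The sign conditions define a polyhedral cone in $V_h$. By linear
  programming duality, the minimum of the sum over this cone equals the
  maximum of $a(p,\phi_h)$ over all $\phi_h \in V_h$ with $|\phi_h| \leq 1$
  for which $\mu_k := a(\phi_h,\varphi_k)$ satisfies
  \[
    \mu_k \leq 0 \;\; \mbox{for} \; k \in I_+, \qquad
    \mu_k \geq 0 \;\; \mbox{for} \; k \in I_- .
  \]
  Let $\phi_h$ be such a function. Then $|\mu_k| \leq c \, h^{n-2}$, and we
  split
  \begin{equation}\label{split}
    a(p,\phi_h) = \sum_{k=1}^M \mu_k \overline{p}_k +
    a(p - \Pi_h p , \phi_h) .
  \end{equation}

  If $\mu_k > 0$, then $k \notin I_+$. Hence $p(x_k+\xi) \leq 0$ and
  $p(x_k-\xi) \leq 0$ hold simultaneously on at least half of the ball
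  $|\xi| < c_0 h$. By Poincar\'e's inequality there is an affine function
  $l$ with $l(x_k) = \overline{p}_k$ and
  $\| p - l \|_{L^1(B_k)} \leq c \, h^{n+2} \kappa_k$. For the above $\xi$,
  \[
    2 \, \overline{p}_k = l(x_k+\xi) + l(x_k-\xi) \leq
    |(p-l)(x_k+\xi)| + |(p-l)(x_k-\xi)| ,
  \]
  and integration gives $\overline{p}_k \leq c \, h^2 \kappa_k$. The case
  $\mu_k < 0$ is symmetric. Thus,
  \begin{equation}\label{good sign}
    \mu_k \overline{p}_k \leq |\mu_k| \,
    \big( c \, h^2 \kappa_k - |\overline{p}_k| \big)
    \quad \mbox{for} \; k = 1,\ldots,M .
  \end{equation}

  For an interior facet $\gamma$ of the mesh and $v_h \in V_h$, let
  $j_\gamma(v_h)$ be the integral over $\gamma$ of the sum of the two outer
  normal derivatives of $v_h$. Then
  \begin{equation}\label{jumps}
    a(v,v_h) = \sum_\gamma \frac{j_\gamma(v_h)}{|\gamma|} \int_\gamma v \, ds
    \quad \mbox{for all} \; v \in H^1_0(\Omega) .
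  \end{equation}
  The left-hand side equals $\sum_k R_hv(x_k) \, a(v_h,\varphi_k)$. Taking
  the supremum over $v \in C_0^\infty(\Omega)$ with $|v| \leq 1$, we obtain
  from Lemma \ref{Lemma Ritz}
  \begin{equation}\label{CZ}
    \sum_\gamma |j_\gamma(v_h)| \leq
    c \, L \sum_{k=1}^M |a(v_h,\varphi_k)| .
  \end{equation}
  We apply this to $\psi_h := \sum_{k=1}^M \kappa_k \phi_h(x_k) \varphi_k$.
  Choose a vertex $x_{k(\gamma)}$ of each facet. Since $|\phi_h| \leq 1$,
  the first estimate of Lemma \ref{Lemma nodal} gives
  \[
    \sum_\gamma \big| j_\gamma(\psi_h) -
    \kappa_{k(\gamma)} \, j_\gamma(\phi_h) \big| +
    \sum_{k=1}^M \big| a(\psi_h,\varphi_k) - \kappa_k \mu_k \big|
    \leq c \, h^{n-2} \sum_{j \sim k} |\kappa_j - \kappa_k|
    \leq c \, \frac{L}{h} .
  \]
  With \eqref{jumps}, \eqref{interpolation}, and \eqref{CZ} we conclude
  \[
    |a(p - \Pi_h p , \phi_h)| \leq
    c \, h^2 \sum_\gamma \kappa_{k(\gamma)} \, |j_\gamma(\phi_h)| \leq
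    c \, h^2 L \sum_{k=1}^M \kappa_k |\mu_k| + c \, h L^2 .
  \]
  We insert this and \eqref{good sign} into \eqref{split}. With
  $t := c \, h L^{1/2} \geq h$ for a suitable constant, the second estimate
  of Lemma \ref{Lemma nodal} yields
  \[
    a(p,\phi_h) \leq \sum_{k=1}^M |\mu_k| \,
    \big( t^2 \kappa_k - |\overline{p}_k| \big) + c \, h L^2 \leq
    c \, h^{n-2} t^2 \sum_{k \in \mathcal{N}_t} \kappa_k + c \, hL^2
    \leq c \, h \, L^{5/2} .
  \]
\end{proof}

\subsection{Approximation of the control}
We first treat the two-phase obstacle problem with a given right-hand side.

\begin{lemma}\label{Lemma two phase error}
  Let $(p,z)$ solve \eqref{two phase} with $g, f_\pm \in X$. Let
  $\widetilde{g} \in L^2(\Omega)$, and let $(p_h,\underline{y})$ be a
  complementary pair with
  $a(p_h,\varphi_k) + \varrho y_k = \langle \widetilde{g},\varphi_k \rangle$
  for $k=1,\ldots,M$. Then $z_h := \sum_{k=1}^M y_k \varphi_k/m_k$ satisfies
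  \[
    \varrho \, \| z - z_h \|_{L^1(\Omega)} \leq
    c \, \| g - \widetilde{g} \|_{L^1(\Omega)} + c \, h \, L^{5/2}
    \Big( \| g \|_X + \varrho \, \| f_- \|_X + \varrho \, \| f_+ \|_X \Big) .
  \]
\end{lemma}

\begin{proof}
  Denote the sum in the last bracket by $\mathcal{B}$. Lemma \ref{Lemma BV}
  gives $\varrho \, \| z \|_X + \| \Delta p \|_X \leq c \, \mathcal{B}$.
  We take $\widetilde{p}_h$ from Lemma \ref{Lemma sign}, after scaling, and
  we write $z_k := \langle z , \varphi_k \rangle$. Let
  $\widetilde{y}_k := f_{\pm,k}$ if $\pm \widetilde{p}_h(x_k) > 0$, and
  $\widetilde{y}_k := z_k$ if $\widetilde{p}_h(x_k) = 0$. The pair
  $(\widetilde{p}_h,\underline{\widetilde{y}})$ is complementary. If
  $\pm \widetilde{p}_h(x_k) > 0$, then $f_\pm - z$ vanishes on a quarter of
  $B_k$, and Poincar\'e's inequality in $BV(\omega_k)$ gives
  \[
    |\widetilde{y}_k - z_k| \leq \| f_\pm - z \|_{L^1(\omega_k)} \leq
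    c \, h \, |D(f_\pm - z)|(\omega_k) .
  \]
  Hence $\varrho \sum_k |\widetilde{y}_k - z_k| \leq c \, h \, \mathcal{B}$.
  Subtracting the continuous from the discrete equation we find
  \[
    a(p_h - \widetilde{p}_h , \varphi_k) + \varrho \, (y_k - \widetilde{y}_k)
    = \langle \widetilde{g} - g , \varphi_k \rangle +
    a(p - \widetilde{p}_h , \varphi_k) + \varrho \, (z_k - \widetilde{y}_k) .
  \]
  Due to \eqref{monotone} we can apply Corollary \ref{Corollary stability},
  and we obtain
  \[
    \varrho \sum_{k=1}^M |y_k - z_k| \leq
    c \, \| g - \widetilde{g} \|_{L^1(\Omega)} +
    c \, h \, L^{5/2} \, \mathcal{B} .
  \]
  Finally,
  \[
    z - z_h = \sum_{k=1}^M \frac{z_k - y_k}{m_k} \, \varphi_k +
    \sum_{k=1}^M \Big( z - \frac{z_k}{m_k} \Big) \varphi_k +
    \sum_{k > M} z \, \varphi_k .
  \]
  The $L^1$ norm of the first sum is at most $\sum_k |y_k - z_k|$. That of
  the second is at most $c \, h \TV(z)$, by Poincar\'e's inequality. The
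  third is supported in a boundary strip of width $h$, so its norm is at
  most $c \, h \, \| z \|_{L^\infty(\Omega)}$.
\end{proof}

\begin{theorem}\label{Theorem main}
  Let $\Omega$ be a convex polygon or polyhedron with a quasi-uniform mesh,
  let $0 < \varrho \leq 1$, and let $\overline{u}, f_\pm \in X$ with
  $f_- \leq f_+$. Let $z_\varrho$ be the optimal control of
  \eqref{cost}--\eqref{constraints}, and let $z_{\varrho h}$ be given by
  \eqref{VI FEM} and \eqref{discrete control}. Then, for $1 \leq q < \infty$,
  \[
    \| z_\varrho - z_{\varrho h} \|_{L^q(\Omega)} \leq
    c \, \Big( \frac{h}{\varrho} \, L^{5/2} \Big)^{1/q}
    \Big( \| \overline{u} \|_X + \| f_- \|_X + \| f_+ \|_X \Big) ,
  \]
  where $c$ depends only on $\Omega$ and $c_0$.
\end{theorem}

\begin{proof}
  By \eqref{discrete switching} we can apply Lemma
  \ref{Lemma two phase error} with $g = \overline{u} - u_\varrho$ and
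  $\widetilde{g} = \overline{u} - u_{\varrho h}$. Together with
  \eqref{u in X} and Lemma \ref{Lemma state} this gives the case $q=1$.
  Both controls are bounded in modulus by
  $\max_\pm \| f_\pm \|_{L^\infty(\Omega)}$, so the general case follows
  from H\"older's inequality.
\end{proof}

\begin{corollary}
  Let $f_\pm \in X$. For every $\overline{u} \in L^2(\Omega)$ and fixed
  $\varrho$ we have $z_{\varrho h} \to z_\varrho$ in $L^1(\Omega)$ as
  $h \to 0$ with $c_0$ fixed. If
  $\overline{u} \in H^s(\Omega) \cap L^\infty(\Omega)$ for some
  $s \in (0,1]$, then
  $\| z_\varrho - z_{\varrho h} \|_{L^1(\Omega)} \leq
  C \varrho^{-1} h^s L^{5/2}$, where $C$ depends on the data and on $c_0$,
  but not on $h$ or $\varrho$.
\end{corollary}

\begin{proof}
  Consider two targets at distance $\varepsilon$ in $L^2(\Omega)$. By
  \eqref{VI} and \eqref{VI FEM}, the continuous states and the discrete
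  states differ by at most $\varepsilon$ in $L^2(\Omega)$. By
  \eqref{discrete switching}, \eqref{monotone}, and Corollary
  \ref{Corollary stability}, the discrete controls then differ by at most
  $c \, \varepsilon/\varrho$ in $L^1(\Omega)$. The same holds for the
  continuous controls, since two solutions of \eqref{two phase} satisfy
  $\varrho \, \| z_1 - z_2 \|_{L^1(\Omega)} \leq
  \| g_1 - g_2 \|_{L^1(\Omega)}$. To see this, one tests with a smoothed
  sign of $p_1 - p_2$ as in \cite{BS}, and uses $\Delta (p_1-p_2) = 0$
  almost everywhere on $\{ p_1 = p_2 \}$. Hence, for all
  $\widetilde{u} \in X$,
  \[
    \varrho \, \| z_\varrho - z_{\varrho h} \|_{L^1(\Omega)} \leq
    c \, \| \overline{u} - \widetilde{u} \|_{L^2(\Omega)} + c \, h L^{5/2}
    \Big( \| \widetilde{u} \|_X + \| f_- \|_X + \| f_+ \|_X \Big) .
  \]
  The first assertion follows by density. For the second one we extend
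  $\overline{u}$ and mollify on the scale $h$, which gives
  $\| \overline{u} - \widetilde{u} \|_{L^2(\Omega)} +
  h \, \| \widetilde{u} \|_X \leq C h^s$.
\end{proof}

\begin{remark}
  The classical obstacle problem $p \geq 0$,
  $\lambda := - \Delta p - g \geq 0$, $\lambda p = 0$ with $g \in X$ is
  covered as well. It is \eqref{two phase} with $\varrho = 1$, $f_+ = 0$,
  $f_- = - \| g \|_{L^\infty(\Omega)}$, and $z = - \lambda$, since testing
  with $\min \{ p,0 \}$ shows $p \geq 0$. Let $p_h \geq 0$ be its standard
  finite element approximation, and
  $\lambda_k := a(p_h,\varphi_k) - \langle g , \varphi_k \rangle$. As $I_-$
  is empty, we have $\widetilde{p}_h \geq 0$. So \eqref{monotone} holds for
  $y_k = - \lambda_k$ without a lower bound on $y_k$, and the proof of Lemma
  {\rm \ref{Lemma two phase error}} gives
  $\| \lambda - \sum_{k=1}^M \lambda_k \varphi_k / m_k \|_{L^1(\Omega)}
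  \leq c \, h L^{5/2} \| g \|_X$.
\end{remark}

\section{Lower bounds}\label{Section lower}

\begin{theorem}\label{Theorem lower}
  Let $f_\pm = \pm 1$. For every quasi-uniform mesh and every
  $\varrho \in (0,1]$ there is a target with $\| \overline{u} \|_X \leq 1$
  such that
  \[
    \| z_\varrho - z_{\varrho h} \|_{L^1(\Omega)} \geq
    c \, \min \{ 1 , h/\varrho \}, \qquad
    \TV(z_\varrho) \geq c \, \min \{ 1/h , 1/\varrho \} .
  \]
\end{theorem}

\begin{proof}
  Let $\psi \neq 0$ be a smooth radial function with mean value zero and
  compact support in the open unit ball. Let $x_T$ be the center of a ball
  of radius $c_0 h$ in $T$. We define
  \[
    u := \varepsilon \, h^2 \sum_T \psi \Big( \frac{x - x_T}{c_0 h} \Big),
    \qquad z := - \Delta u, \qquad \overline{u} := u + \varrho \, z .
  \]
  The norms of $z$ in $L^1(\Omega)$ and $L^\infty(\Omega)$ are comparable to
  $\varepsilon$, and $\TV(z)$ is comparable to $\varepsilon/h$. Moreover,
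  $\| \overline{u} \|_X \leq c \, \varepsilon \, (h + \varrho/h)$. If
  $\varepsilon$ is a small fixed multiple of $\min \{ 1 , h/\varrho \}$,
  then $|z| \leq 1$ and $\| \overline{u} \|_X \leq 1$. Hence $u$ solves
  \eqref{VI}, and $z_\varrho = z$. On each element, both $u$ and $z$ are
  orthogonal to affine functions. Therefore
  $\langle \overline{u} , \varphi_k \rangle = 0$ for all $k$, which implies
  $u_{\varrho h} = 0$ and $z_{\varrho h} = 0$.
\end{proof}

Thus Theorem \ref{Theorem BV} is sharp in $\varrho$, and for
$h \leq \varrho$ the estimate \eqref{main} is sharp up to the factor
$L^{5/2}$. The targets $\overline{u}$ and $-\overline{u}$ have the same
load vector and the same discrete state, but opposite controls. Hence no
other way of recovering the control from these discrete quantities has a
better worst case order.

\section{Conclusions}
For convex polygons and polyhedra, and for bounded data of bounded
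variation, the energy regularization produces constrained controls of
bounded variation. They can be obtained from the discrete state by one
multiplication with the stiffness matrix and a diagonal scaling. On
quasi-uniform meshes the worst case $L^1$ error is
$\min \{ 1 , h/\varrho \}$ up to a logarithmic factor, whatever the
structure of the bang-bang and singular sets. We do not know whether this
factor is necessary. It also remains open whether smoother targets allow a
better dependence on $\varrho$, which would be needed to reach the choice
$\varrho = h^2$, and whether the results extend to locally refined meshes.

\begin{thebibliography}{99}

\bibitem{BK}
H.~Brezis and D.~Kinderlehrer.
The smoothness of solutions to nonlinear variational inequalities.
{\em Indiana Univ. Math. J.}, 23:831--844, 1974.

\bibitem{BS}
H.~Brezis and W.~A. Strauss.
Semi-linear second-order elliptic equations in $L^1$.
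{\em J. Math. Soc. Japan}, 25:565--590, 1973.

\bibitem{BC}
F.~Brezzi and L.~A. Caffarelli.
Convergence of the discrete free boundaries for finite element
approximations.
{\em RAIRO Anal. Num\'er.}, 17:385--395, 1983.

\bibitem{BCM}
G.~Buttazzo, J.~Casado-D\'iaz, and F.~Maestre.
Optimization problems for elliptic PDEs.
arXiv:2601.01591, 2026.

\bibitem{CN}
Z.~Chen and R.~H. Nochetto.
Residual type a posteriori error estimates for elliptic obstacle problems.
{\em Numer. Math.}, 84:527--548, 2000.

\bibitem{DH}
K.~Deckelnick and M.~Hinze.
A note on the approximation of elliptic control problems with bang-bang
controls.
{\em Comput. Optim. Appl.}, 51:931--939, 2012.

\bibitem{DDS}
A.~Dr\u{a}g\u{a}nescu, T.~F. Dupont, and L.~R. Scott.
Failure of the discrete maximum principle for an elliptic finite element
problem.
{\em Math. Comp.}, 74:1--23, 2005.

\bibitem{Falk}
R.~S. Falk.
Error estimates for the approximation of a class of variational
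inequalities.
{\em Math. Comp.}, 28:963--971, 1974.

\bibitem{GLS}
P.~Gangl, R.~L\"oscher, and O.~Steinbach.
Regularization and finite element error estimates for elliptic distributed
optimal control problems with energy regularization and state or control
constraints.
arXiv:2306.15316, 2023.

\bibitem{GilbargTrudinger}
D.~Gilbarg and N.~S. Trudinger.
{\em Elliptic Partial Differential Equations of Second Order}.
Springer, Berlin, second edition, 1983.

\bibitem{GT}
W.~Gong and Z.~Tan.
A new finite element method for elliptic optimal control problems with
pointwise state constraints in energy spaces.
arXiv:2306.03246, 2023.

\bibitem{GSV}
T.~Gustafsson, R.~Stenberg, and J.~Videman.
Mixed and stabilized finite element methods for the obstacle problem.
{\em SIAM J. Numer. Anal.}, 55:2718--2744, 2017.

\bibitem{Jork}
N.~Jork.
Finite element error analysis of affine optimal control problems.
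arXiv:2304.04882, 2023.

\bibitem{JM}
A.~J\"ungel and D.~Matthes.
The Derrida--Lebowitz--Speer--Spohn equation: existence, nonuniqueness,
and decay rates of the solutions.
{\em SIAM J. Math. Anal.}, 39:1996--2015, 2008.

\bibitem{LLSY}
U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang.
State-based nested iteration solution of optimal control problems with PDE
constraints.
arXiv:2505.19062, 2025.

\bibitem{LSY}
U.~Langer, O.~Steinbach, and H.~Yang.
Robust discretization and solvers for elliptic optimal control problems
with energy regularization.
arXiv:2102.03515, 2021.

\bibitem{LL}
D.~Leykekhman and B.~Li.
Weak discrete maximum principle of finite element methods in convex
polyhedra.
{\em Math. Comp.}, 90:1--18, 2021.

\bibitem{LV}
D.~Leykekhman and B.~Vexler.
Finite element pointwise results on convex polyhedral domains.
{\em SIAM J. Numer. Anal.}, 54:561--587, 2016.

\bibitem{NS}
M.~Neum\"uller and O.~Steinbach.
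Regularization error estimates for distributed control problems in energy
spaces.
{\em Math. Methods Appl. Sci.}, 44:4176--4191, 2021.

\bibitem{Nochetto}
R.~H. Nochetto.
A note on the approximation of free boundaries by finite element methods.
{\em RAIRO Mod\'el. Math. Anal. Num\'er.}, 20:355--368, 1986.

\bibitem{Savare}
G.~Savar\'e.
On the regularity of the positive part of functions.
{\em Nonlinear Anal.}, 27:1055--1074, 1996.

\bibitem{Schatz}
A.~H. Schatz.
A weak discrete maximum principle and stability of the finite element
method in $L_\infty$ on plane polygonal domains. I.
{\em Math. Comp.}, 34:77--91, 1980.

\bibitem{Weiss}
G.~S. Weiss.
An obstacle-problem-like equation with two phases: pointwise regularity of
the solution and an estimate of the Hausdorff dimension of the free
boundary.
{\em Interfaces Free Bound.}, 3:121--128, 2001.

\bibitem{ZB}
M.~I. Zelikin and V.~F. Borisov.
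{\em Theory of Chattering Control}.
Birkh\"auser, Boston, 1994.

\end{thebibliography}

\end{document}
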